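# Collapsing Stacks of Pure Dependent Contracts via Subwords

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order value gains a monitor each time it crosses a contract boundary. We study when one stack of monitors can replace another without changing results, divergence or blame. The language is pure and call-by-value, and blame cannot be caught. It has dependent, pair, conjunctive and recursive contracts, and disjunctions decided by first-order tests. All other predicates may call the functions they receive.

The answer depends on the *rank* of the contracts, which bounds chains of checks in which each may call a function guarded by the next. Every finite set of recursion-free contracts has finite rank. We give a decidable characterization of the equations between stacks that hold for all contracts of rank at most $k$. For fixed $k\ge1$, every stack over $m$ distinct closed contracts of that rank can be pruned to $O(m^{2^k-1})$ monitors, and this is optimal in the worst case. Up to quotients, the monoids generated by finite sets of finite-rank contracts are exactly those of the variety DA. Without a rank bound, two fixed recursive contracts can generate a free monoid.

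## 1. What a value must remember

Functions that travel between components pick up a monitor at every contracted boundary. A callback passed back and forth in a loop may end up inside thousands of monitors drawn from a handful of contracts. An implementation pays for them at each call, and a verifier must represent them in its states.

Tobin-Hochstadt and Van Horn [19] let a value remember a *set* of contracts. Their symbolic executor uses this set to describe unknown values and to skip flat checks that have already passed. One of its purposes is to justify the removal of contracts. A set, however, cannot record the full effect of their dependent function contracts.

```
C = (f : pos? → nat?) → flat(λr. r ≥ f 0)
M = λf. f 1

mon(C, M) (λx.x)             returns 1
mon(C, mon(C, M)) (λx.x)     raises blame
```
**Figure 1.** Checking twice differs from checking once.

In figure 1, the inner monitor receives `f` already wrapped by the outer one, so its call `f 0` is rejected. Interference of this kind was observed by Greenberg [9]. He bounds the space used by non-dependent contracts and treats dependent ones case by case. When predicates call their arguments, even copies of one contract see different functions, and removing duplicates is unsound.

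We determine what must be remembered instead. We regard a stack as a word whose letters are contracts. A predicate can send calls through the letters on either side of it, and thereby search for subwords. We prove that a limited family of such searches accounts for everything a context can observe. For $m$ contracts with no known implications between them, the worst case is as follows.

| Contracts | Data that preserves success | Data that also preserves blame | Monitors needed |
|---|---|---|---|
| rank 1 | the set of letters | the orders of first and of last occurrences | $\Theta(m)$ |
| rank $k$ | the subwords of length $\le 2^k-1$ | the signature of §4 | $\Theta(m^{2^k-1})$ |
| no rank bound | the whole word | the whole word | no bound |

We first recall the contract language (§2), then recast contracts as checks on histories and define rank (§3). Next we give the laws (§4) and a demonic contract that refutes all other candidate laws (§5). The bounds follow (§6), and a discussion of earlier work closes the paper (§7). Full proofs are in appendix B.

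**Contributions.** For the pure language of §2:

1. We characterize the equations between stacks that hold for all contracts of a given rank, relative to any known implications between the contracts.
2. We give a pruning procedure that preserves blame and whose output size is independent of the height of the stack. A matching lower bound applies to any representation of stacks.
3. We show that finite-rank contracts generate the variety DA, while unrestricted recursive contracts satisfy no nontrivial equation between stacks.

Our bounds count the monitors in one stack in terms of its distinct *closed* contracts. A run can create unboundedly many instances of a dependent postcondition, so they are not bounds on the total memory of a program.

## 2. Contracts and stacks

### 2.1 Syntax and semantics

We use the concrete part of Core Racket [19]. This is the untyped call-by-value λ-calculus with recursion, numbers, Booleans, pairs, type tests, and expressions $\mathsf{blame}\ \ell$ for infinitely many labels $\ell$. Blame aborts the program. There is no state and no equality test on procedures. We write $\Omega$ for a divergent expression.

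Contracts are given by

$$C,D ::= \mathsf{any} \mid \mathsf{flat}(E) \mid (x:C)\to D \mid \langle C,D\rangle \mid C\wedge D \mid \mathsf{flat}(E)\vee C \mid \mu X.C \mid X .$$

A contract carries labels for its two parties, which we suppress. The contract $\bar C$ has them exchanged, and $\mathsf{blame}$ below names the positive party. Monitoring [6] is a derived form:

$$
\begin{aligned}
\mathsf{mon}(\mathsf{any},V)&=V\\
\mathsf{mon}(\mathsf{flat}(E),V)&=\mathsf{if}\ (E\,V)\ V\ \mathsf{blame}\\
\mathsf{mon}((x:C)\to D,V)&=\mathsf{if}\ (\mathsf{proc?}\,V)\ \big(\lambda x.\,\mathsf{mon}(D,V\,\mathsf{mon}(\bar C,x))\big)\ \mathsf{blame}\\
\mathsf{mon}(\langle C,D\rangle,V)&=\mathsf{if}\ (\mathsf{cons?}\,V)\ \big(\mathsf{mon}(C,\mathsf{car}\,V),\mathsf{mon}(D,\mathsf{cdr}\,V)\big)\ \mathsf{blame}\\
\mathsf{mon}(C\wedge D,V)&=\mathsf{mon}(D,\mathsf{mon}(C,V))\\
\mathsf{mon}(\mathsf{flat}(E)\vee C,V)&=\mathsf{if}\ (E\,V)\ V\ \mathsf{mon}(C,V)\\
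\mathsf{mon}(\mu X.C,V)&=\mathsf{mon}([\mu X.C/X]C,V).
\end{aligned}
$$

A *leaf* of a value $V$ is a path $p$ of cars and cdrs, possibly empty, that reaches a procedure $V.p$. The *skeleton* of $V$ is obtained by replacing these procedures with a placeholder.

A predicate is *first-order* if its truth value, or its manner of failure, depends only on the skeletons of its argument and its dependent variables. We require the test in $\mathsf{flat}(E)\vee C$ to be first-order. Other predicates are arbitrary. In particular, a wholly flat disjunction or list contract can be written as a single predicate.

### 2.2 Observations

The *outcome* of a closed expression is success (it returns a value), blame of a particular label, or divergence. The last two are *failures*. We write

- $E\cong E'$ if they have the same outcome in every closing context;
- $E\lesssim E'$ if every closing context that succeeds with $E$ succeeds with $E'$.

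Given closed contracts $C_a$ and a word $u=u_1\cdots u_n$, the *stack* $u$ denotes

$$W_u=\lambda v.\ \mathsf{mon}(C_{u_n},\cdots\mathsf{mon}(C_{u_1},v)\cdots).$$

Layer 1 is innermost. Stacks describe both the proxies on a value and the monitors awaiting the result of a tail call.

## 3. Contracts as checks on histories

### 3.1 Histories

A *history* is a list $h=V_0\,e_1\,V_1\cdots e_t\,V_t$ of closed values, called messages, separated by steps. Each step $e_s$ is one of the following:

- a leaf of $V_{s-1}$, meaning that this leaf is called with argument $V_s$;
- $\mathsf{ret}$, allowed only when $e_{s-1}$ is a call, meaning that this call returns $V_s$.

Even-numbered messages travel outward and odd-numbered ones inward. The *position* of $V_s$ is $e_1\cdots e_s$. The position of $h$ is that of its last message. Two histories have the same *shape* if their steps and skeletons agree. We encode histories as lists in the language.

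A *monitor* is a pair $(c,P)$ of closed procedures on histories. The *check* $c\,h$ returns $\mathsf{tt}$ or fails. The *proxy* $P\,h$ always returns a value with the skeleton of the last message $V$ of $h$. At each leaf $p$ it satisfies

$$(P\,h).p\ \cong\ \lambda x.\ c(h\,p\,x);\ \mathsf{let}\ r=V.p\,\big(P(h\,p\,x)\big)\ \mathsf{in}\ c(h\,p\,x\,\mathsf{ret}\,r);\ P(h\,p\,x\,\mathsf{ret}\,r).\tag{$*$}$$

Every check has a proxy, obtained by reading $(*)$ as a recursive definition. Lemma 1 shows that it is unique up to $\cong$. The *unit* monitor always succeeds, and its proxy returns the last message.

**Proposition 1.** *Every closed contract $C$ has a monitor $(c_C,P_C)$ such that $\mathsf{mon}(C,V)\cong c_C\,V;\ P_C\,V$ for all closed $V$.*

The check $c_C$ is defined in appendix A.2.

### 3.2 Stacking monitors

The layers of a stack see different versions of one history $h$. We define the *view* $h^i=V^i_0\,e_1\cdots e_t\,V^i_t$ of layer $i$ one message at a time:

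$$
\begin{array}{lll}
s\text{ even:}& V^1_s=V_s,& V^{i+1}_s=P_i(h^i_{\le s}),\\
s\text{ odd:}& V^n_s=V_s,& V^{i-1}_s=P_i(h^i_{\le s}).
\end{array}
$$

The check $c_u\,h$ of the stack runs the checks $c_i\,h^i$ in the order in which the last message meets the layers. Its proxy $P_u\,h$ is that message as it leaves the last layer. This pair is again a monitor (lemma 2). The empty stack is the unit.

### 3.3 Rank

A *ranking* $\rho$ assigns to each position a number in $\{0,\dots,k\}$. We write $\rho(h)$ for its value at the position of $h$. If $p$ is a leaf of a message at position $\alpha$, the rank of $p$ is the largest value of $\rho$ on positions beginning with $\alpha\,p$.

A check $c$ *respects* $\rho$ if:

1. $c\,h$ succeeds whenever $\rho(h)=0$;
2. $c\,h\cong c\,h'$ whenever $h$ and $h'$ have the same shape and the same procedures at all leaves of rank less than $\rho(h)$.

Informally, a check may call only those procedures whose own checks have lower rank. A set of contracts has *rank at most $k$* if all their checks respect one such ranking. Rank does not limit recursion or re-entrant calls in the program.

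**Proposition 2.**

1. *A set of contracts whose predicates are all first-order has rank at most 1, even if the contracts are recursive.*
2. *A set of recursion-free contracts has rank at most $d+1$ if its predicates that are not first-order are checked at only $d$ positions in total.*

Thus every finite set of recursion-free contracts has finite rank. So does the set of all contracts of one type in Contract PCF [1]. A sorting contract whose postcondition calls the supplied comparison function has rank at most 2.

## 4. The laws of elimination

### 4.1 Signatures

A verifier may know that one contract checks everything that another does. We record such knowledge as a finite preordered alphabet $(A,\le)$.

An *interpretation* assigns a closed contract $C_a$ to each letter, with check $c_a$, so that $a\le b$ implies $c_a\,h\lesssim c_b\,h$ for all $h$. Equality is always an admissible preorder. Copies of one contract with different labels may always be related in both directions.

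A word $u$ *covers* $z=z_1\cdots z_s$ if there are indices $i_1<\dots<i_s$ with $u_{i_j}\le z_j$ for all $j$. For nonempty $z$, let $\mathrm{first}(z,u)$ be the least possible $i_s$. Greedy matching finds it. Let $\mathrm{Sub}_s(u)$ be the set of words of length at most $s$ that $u$ covers. We write $u_{<i}$ and $u_{>i}$ for the parts of $u$ on either side of index $i$.

The *signature* $\mathrm{sig}_0(u)$ is a constant, and

$$\mathrm{sig}_{k+1}(u)=\big(\mathrm{left}_k(u),\ \mathrm{left}_k(\mathrm{rev}\,u)\big).$$

Here $\mathrm{left}_k(u)$ consists of:

1. the set $Z$ of nonempty words in $\mathrm{Sub}_{2^k}(u)$;
2. the relation $\mathrm{first}(y,u)\le\mathrm{first}(z,u)$ on $Z$;
3. for each $z\in Z$, with $i=\mathrm{first}(z,u)$, the triple
$$\big(\mathrm{sig}_k(u_{<i}),\ u_i,\ \mathrm{sig}_k(\mathrm{rev}\,u_{>i})\big).$$

The indices in item 3 are the *left $k$-anchors* of $u$. Right $k$-anchors are defined symmetrically. Reversing a word exchanges the two halves of its signature. For fixed $k$, signatures are computable in time polynomial in $|u|$ and $|A|$.

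### 4.2 Soundness

**Theorem 1 (Soundness).** *Under every interpretation of rank at most $k$:*

1. *if $\mathrm{Sub}_{2^k-1}(u)\supseteq\mathrm{Sub}_{2^k-1}(v)$, then $W_u\lesssim W_v$;*
2. *if $\mathrm{sig}_k(u)=\mathrm{sig}_k(v)$, then $W_u\cong W_v$.*

The proof rests on a locality lemma: a check of rank $j+1$ sees the rest of the stack only through checks of rank at most $j$. Part 1 follows by splitting words around the checking layer. It implies that only an anchor can be the first layer to fail, which gives part 2.

## 5. A demonic contract

The function $\mathsf{havoc}$ of [19] is a demonic context for a given value. We need a demonic *contract*, which reveals as much as possible about the stack that contains it. Define

$$
\begin{aligned}
\Phi_a(X)&=(o:\mathsf{any})\to(R:\mathsf{any}\to X)\to\big((L:\mathsf{any}\to X)\to F_a\to F_a\big)\to\mathsf{any}\\
F_a&=\mathsf{flat}(\lambda d.\ o\ d\ \mathit{has}_a\ \mathit{stop}_a\ L\ R;\ \mathsf{tt})\\
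\mathit{has}_a&=\lambda b\,\kappa.\ \mathsf{if}\ (a\le b)\ (\kappa();\mathsf{tt})\ \mathsf{tt}\\
\mathit{stop}_a&=\lambda\_.\ \mathsf{blame}\ a .
\end{aligned}
$$

Letters are encoded as numbers, and the test $a\le b$ is false on non-letters. Both parties of each contract carry one fixed label. Put

$$U^0_a=\mathsf{any},\qquad U^{k+1}_a=\Phi_a(U^k_a),\qquad U^\infty_a=\mu X.\Phi_a(X),$$

and write $W^k_u$ for the stack of the contracts $U^k_a$.

The procedure $L$ arrives from the inside of the stack and $R$ from the outside. If both start as the identity, each layer therefore receives the stacks on its two sides *as functions*. It hands them to the observer $o$, which the context chooses.

**Theorem 2 (Completeness).** *For finite $k$, the assignment $a\mapsto U^k_a$ is an interpretation of rank at most $k$, and:*

1. *if $W^k_u\lesssim W^k_v$, then $\mathrm{Sub}_{2^k-1}(u)\supseteq\mathrm{Sub}_{2^k-1}(v)$;*
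2. *if $W^k_u\cong W^k_v$, then $\mathrm{sig}_k(u)=\mathrm{sig}_k(v)$.*

**Corollary 1.** *We have $W_u\cong W_v$ under all interpretations of rank at most $k$ if and only if $\mathrm{sig}_k(u)=\mathrm{sig}_k(v)$. Consequently, equality of signatures is a congruence on words, and $\mathrm{sig}_{k+1}$ determines $\mathrm{sig}_k$.*

For finite $k$, the contracts $U^k_a$ and the distinguishing contexts are simply typable, with predicates applied only to Booleans. The inequivalences therefore hold in Contract PCF as well.

We have used the lax rule for dependency. The picky and indy rules [2, 10] substitute a monitored copy of the argument into the range contract. This changes only the range clause of appendix A.2, and the soundness proof is unaffected. Completeness also carries over, since under either rule $(C\to\mathsf{any})\wedge((x:\mathsf{any})\to D)$ has the same check as the lax $(x:C)\to D$.

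## 6. Convergence and its cost

### 6.1 Pruning a stack

Define a set of indices of $u$ by $\mathrm{keep}_0(u)=\emptyset$ and

$$\mathrm{keep}_{k+1}(u)=\bigcup_i\ \{i\}\cup\mathrm{keep}_k(u_{<i})\cup\mathrm{keep}_k(u_{>i}).$$

Here $i$ ranges over the left and right $k$-anchors, and segments retain their original indices.

**Theorem 3 (Optimal pruning).** *Fix $k\ge1$ and let $N=2^k-1$. Implicit constants depend only on $k$.*

1. *Suppose $A$ has $m$ classes of mutually related letters. Then $|\mathrm{keep}_k(u)|=O(m^N)$. Deleting any layers outside this set preserves $\mathrm{sig}_k(u)$, and hence preserves $W_u$ up to $\cong$ under every interpretation of rank at most $k$.*
2. *Suppose $A$ has $m$ letters, ordered by equality. Some stack of the contracts $U^k_a$ is equivalent only to stacks of length $\Omega(m^N)$. The optimal worst-case length of an encoding that determines these stacks up to $\cong$ is $\Theta(m^N\log m)$ bits.*

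The number of kept layers does not depend on how many blame labels occur. At rank 1 it is at most $2m$. By corollary 1, a stack may be pruned each time a layer is added, so the full stack need never be built.

### 6.2 Repetition and recursion

Figure 1 shows that dependent contracts need not be idempotent. At finite rank, their powers eventually stabilize.

**Corollary 2.** *For a contract of rank at most $k$, monitoring $2^k$ times is equivalent to monitoring $2^k-1$ times. For $U^k_a$, the stacks of heights $0,\dots,2^k-1$ are pairwise inequivalent.*

**Theorem 4 (Recursion).** *If $W^\infty_u\cong W^\infty_v$, then $u=v$. If $A$ is ordered by equality, it suffices that $\lesssim$ hold in both directions.*

So two fixed recursive contracts have $2^n$ inequivalent stacks of height $n$. Any faithful representation of these stacks needs $\Omega(n)$ bits.

### 6.3 The monoids of contracts

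Stacks modulo $\cong$ form a monoid under composition. The variety DA consists of the finite monoids satisfying

$$(xy)^\omega x(xy)^\omega=(xy)^\omega,$$

where $s^\omega$ is the idempotent power of $s$. These monoids recognize exactly the languages definable in two-variable first-order logic with order [18].

**Theorem 5.** *A monoid belongs to DA if and only if it is a quotient of the monoid generated by a finite set of contracts of finite rank. Recursion-free contracts suffice.*

## 7. Related work

**Symbolic execution.** Our question and contract language come from Tobin-Hochstadt and Van Horn [19]. They, and later Nguyễn et al. [14], prove that particular components cannot be blamed. Our laws make no assumption about the monitored value, and so apply to the checks that verification leaves behind. Our preorder plays a role similar to their provability relation.

**Space-efficient contracts.** Herman et al. [11] and Siek and Wadler [16] merge casts, and Feltey et al. [4] collapse contracts in Racket. Greenberg's heedful and eidetic calculi [8] use sets and ordered lists of non-dependent checks, respectively. They anticipate the rank 1 row of our table.

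The closest work is Greenberg's treatment of dependent Contract PCF [9]. It is parameterized by predicate implication, and its join operation tracks how one monitor wraps the arguments seen by another. Our composite monitor is a semantic version of that join. His general space bound covers the non-dependent case. To our knowledge, neither a height-independent bound nor a complete set of laws was known for predicates that call their arguments.

**Semantics of contracts.** Findler and Blume [5] model contracts by projections. Corollary 2 measures how far dependent contracts can be from idempotent. Disney et al. [3] treat contracts as predicates on interaction traces. Our histories record only one branch of an interaction, much like the views of Hyland and Ong [12].

**Words and monoids.** Equality of bounded sets of subwords is Simon's congruence [17], and our splitting argument is a standard one for it. Anchors are found by the turtle programs, or rankers, of Schwentick et al. [15]. Fleischer and Kufleitner [7] use rankers to shorten words modulo Simon's congruence. What we add is the exact correspondence with contracts, the signatures needed for blame, and the resulting bounds.

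## 8. Conclusion

In a pure language, a value need not remember every contract it has crossed, even when predicates call their arguments. At finite rank it needs only the signature of its stack. That signature is carried by polynomially many of the original monitors when the rank is fixed, and no coarser summary works for all contracts of that rank. Without a rank bound, the whole stack may be observable.

## A. Auxiliary definitions

Throughout the appendices, $\lhd$ stands for either $\cong$ or $\lesssim$.

### A.1 Standard operational facts

Let $\pi_0$ replace the procedure at each leaf of a value by $\lambda x.\Omega$. Let $\pi_{n+1}$ replace each such procedure $f$ by $\lambda x.\,\pi_n(f(\pi_n x))$. We use three standard facts about call-by-value languages; see [13].

- **Extensionality.** The relation $\lhd$ is a precongruence containing evaluation and the call-by-value β, η and let laws. Open expressions are related if all their instances by closed values are related.
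- **Unwinding.** A program halts with a given outcome if and only if it does so when chosen recursive definitions are replaced by sufficiently deep finite unfoldings ending in $\Omega$.
- **Minimal invariance.** If $\pi_nV\lhd\pi_nV'$ for all $n$, then $V\lhd V'$.

The usual proofs proceed by induction on the length of a halting run, and are unaffected by aborting on blame. For the last fact, $\pi_n$ only adds divergence. A run of fewer than $n$ steps cannot notice it, because each call lowers its index by one.

For closed expressions that return $\mathsf{tt}$ or fail, $\cong$ is equality of outcomes and $\lesssim$ is implication of success.

### A.2 The check of a contract

The check $c_C$ is a term with the same free variables as $C$. It returns $\mathsf{tt}$ in all cases not listed. Below, $\epsilon$ is the empty leaf path and $h'$ is a history.

- **$\mathsf{flat}(E)$.** On a single message $V$, blame unless $E\,V$ is true.
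- **$(x:C)\to D$.** On $V$, blame unless it is a procedure. On $V\,\epsilon\,h'$, run $c_{\bar C}\,h'$. On $V\,\epsilon\,V'\,\mathsf{ret}\,h'$, run $c_{[V'/x]D}\,h'$.
- **$\langle C,D\rangle$.** On $V$, blame unless it is a pair, and then run $c_C(\mathsf{car}\,V);\ c_D(\mathsf{cdr}\,V)$. If the first step of a longer history enters a component, run that component's check. In doing so, replace the first message by the component and shorten the first step accordingly.
- **$C\wedge D$.** Use the check of the two-layer stack.
- **$\mathsf{flat}(E)\vee C$.** On $h$ with first message $V_0$, run $\mathsf{if}\ (E\,V_0)\ \mathsf{tt}\ (c_C\,h)$.
- **$\mu X.C$.** Define the check recursively, in the same way as $\mathsf{mon}$.

In a recursion-free contract, each $\mathsf{flat}$ subcontract other than a disjunction test is thus checked at exactly one position.

## B. Proofs

### B.1 Monitors

**Lemma 1 (Comparison).** *Let $(c,P)$ and $(d,Q)$ be monitors. Let $p,p'$ be leaves of the last messages of $h,h'$, holding procedures $f\lhd f'$. Suppose $c(h\,p\,g)\lhd d(h'\,p'\,g)$ whenever $h\,p\,g$ is a history. Then $(P\,h).p\lhd(Q\,h').p'$.*

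*Proof.* Abbreviate $c(h\,p\,g)$ and $P(h\,p\,g)$ by $c[g]$ and $P[g]$. Define $d[g]$ and $Q[g]$ likewise from $h'\,p'$. We prove by induction on $n$, for all $g$:

- (a) $\pi_nP[g]\lhd\pi_nQ[g]$;
- (b) $P[g]\lhd Q[g]$ if the last message of $g$ is a result of $\pi_n$.

The two sides have the same skeleton. By extensionality, it suffices to compare them at a leaf $q$ applied to a closed value $x$. Let $\varphi$ be the procedure at $q$ in the last message of $g$.

For $n=0$, both sides of (a) diverge. The sides of (b) are $c[g\,q\,x];\Omega$ and $d[g\,q\,x];\Omega$, which are related by hypothesis.

For (a) at $n+1$, let $y$ be the value of $\pi_nx$. By $(*)$, the left side is

$$c[g\,q\,y];\ \mathsf{let}\ r=\varphi\,P[g\,q\,y]\ \mathsf{in}\ c[g\,q\,y\,\mathsf{ret}\,r];\ \pi_nP[g\,q\,y\,\mathsf{ret}\,r].$$

Compare this with the right side piece by piece. The hypothesis handles the checks, (b) at $n$ the first proxy, and (a) at $n$ the second.

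For (b) at $n+1$, we have $\varphi=\lambda x.\,\pi_n(\psi(\pi_nx))$ for some $\psi$. The left side is

$$c[g\,q\,x];\ \mathsf{let}\ r=\pi_n\big(\psi(\pi_nP[g\,q\,x])\big)\ \mathsf{in}\ c[g\,q\,x\,\mathsf{ret}\,r];\ P[g\,q\,x\,\mathsf{ret}\,r].$$

Now (a) at $n$ handles the first proxy. Since $r$ is a result of $\pi_n$, (b) at $n$ handles the second.

By (a) and minimal invariance, $P[g]\lhd Q[g]$ for all $g$. The claim follows from $(*)$ at $h,p$ and at $h',p'$. ∎

**Lemma 2 (Stacks).** *The pair $(c_u,P_u)$ is a monitor. Passing $V$ through the functions $\lambda v.\,c_i\,v;P_i\,v$ in order is equivalent to $c_u\,V;P_u\,V$. Replacing a segment of the stack by its composite monitor leaves the views of the other layers unchanged.*

*Proof.* Suppose the last message $V_t$ of $h$ travels outward, so that $P_u\,h=P_n\,h^n$. Apply its leaf $p$ to $x$. By $(*)$ for layer $n$, this runs $c_n(h^n\,p\,x)$ and then calls $(P_{n-1}h^{n-1}).p$ on $P_n(h^n\,p\,x)$.

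Continuing inward, we run the checks for $h\,p\,x$ in the order $n,\dots,1$, and then call $V_t.p$ on $P_u(h\,p\,x)$. Its result passes through layers $1,\dots,n$. Proxies always terminate and have no effects, so their evaluation commutes with checks. This gives $(*)$. The inward case is symmetric.

The second claim is the definition at $t=0$. For the third, use induction on messages. Each message enters the segment with the same value in both stacks, and the same proxies are then applied to the same views. ∎

*Proof of proposition 1.* For recursion-free contracts we use structural induction. By lemma 1, the proxy at a leaf is determined by the procedure there and the checks below it.

For $\mathsf{any}$ and $\mathsf{flat}(E)$, comparison with the unit gives $P\,V\cong V$.

For $(x:C)\to D$, comparison gives $P(V\,\epsilon\,x)\cong P_{\bar C}\,x$ and $P(V\,\epsilon\,x\,\mathsf{ret}\,r)\cong P_D\,r$. Substituting these in $(*)$ and applying the induction hypothesis gives $P\,V\cong\lambda x.\,\mathsf{mon}(D,V\,\mathsf{mon}(\bar C,x))$.

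For pairs, comparison gives $P\,V\cong(P_C(\mathsf{car}\,V),P_D(\mathsf{cdr}\,V))$. Conjunction is lemma 2.

For disjunction, evaluate $E\,V$. If it fails, both sides fail alike. Otherwise, compare with the unit or with $c_C$, according to its truth value.

Finally, the claim holds for a pseudo-contract $\bot$ whose monitoring and check always diverge. Unfolding every $\mu$ finitely often, ending in $\bot$, unwinds both sides of the claim. The recursive case follows by unwinding. ∎

### B.2 Rank

*Proof of proposition 2.* Call the $d$ positions in part 2 *special*. In part 1 there are none.

At any other position, the outcome of $c_C\,h$ depends only on the shape of $h$ and the skeletons of the dependent variables. This follows by induction on the clauses of A.2, because disjunction tests are first-order and views preserve shape. In part 1 it extends to recursion by unwinding, so the constant ranking 1 is respected.

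For part 2, call a message of $h$ *visible* if it is last or is followed by $\mathsf{ret}$. We claim that, for closed $C$, the outcome of $c_C\,h$ depends only on the shape and visible messages of $h$.

This is immediate by induction in all clauses except conjunction. There, lemma 1 shows that the proxy of each conjunct has the same property, up to $\cong$. Hence $V^i_s$ depends only on the shape and visible messages of $h_{\le s}$. If $V_s$ is visible in $h$, then all those messages are visible in $h$. This proves the claim.

Order the tree of positions in postorder, with $\mathsf{ret}$ last among siblings. Give the special positions the ranks $2,\dots,d+1$ in this order, and all other positions rank 1.

Let $\alpha$ be special. A visible message has position $\alpha$, or a position $\beta$ such that $\alpha$ begins with $\beta\,\mathsf{ret}$. In either case, all positions below its leaves precede $\alpha$. Its leaves therefore have rank less than $\rho(\alpha)$, so the ranking is respected. ∎

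Now fix a ranking $\rho$. Write $c\lhd_jd$ if $c\,h\lhd d\,h$ whenever $\rho(h)\le j$. Let $T(l,c,r;h)$ be the middle check on $h$ in the three-layer stack with checks $l,c,r$. By lemma 2, the check of layer $i$ in the stack $u$ is

$$T(c_{u_{<i}},\,c_{u_i},\,c_{u_{>i}};\,h).$$

**Lemma 3 (Locality).** *A stack of checks that respect $\rho$ also respects $\rho$. Moreover, let $l,c,r,l',c',r'$ respect $\rho$, with $l\lhd_jl'$, $r\lhd_jr'$, and $c\,g\lhd c'\,g$ for all histories $g$. If $\rho(h)\le j+1$, then*

$$T(l,c,r;h)\lhd T(l',c',r';h).$$

*Proof.* Write $h\lhd_jh'$ if the histories have the same shape and their procedures at leaves of rank at most $j$ are related by $\lhd$. If $c$ respects $\rho$, then

$$h\lhd_jh'\ \text{ and }\ \rho(h)\le j+1\quad\Longrightarrow\quad c\,h\lhd c\,h'.\tag{$\dagger$}$$

To see this, replace the leaves of rank at most $j$ using congruence. Then replace the remaining leaves using respect for $\rho$.

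Take two stacks of equal height whose layers respect $\rho$ and satisfy $c_i\lhd_jc'_i$. Take $h\lhd_jh'$. We claim that corresponding views are related by $\lhd_j$. Use induction in the order in which their messages are defined.

Consider a leaf $p$ of $P_i(h^i_{\le s})$ of rank at most $j$. The underlying procedures in the two stacks are related by induction. Every history $h^i_{\le s}\,p\,g$ has rank at most $j$ and is $\lhd_j$-related to its counterpart. Its checks are therefore related, by $(\dagger)$ and $c_i\lhd_jc'_i$. Lemma 1 now relates the two proxies at $p$, which proves the claim.

For the first assertion, positions of rank 0 are immediate. At any other position, apply the claim and $(\dagger)$ to two copies of the stack, with $\cong$ and $j=\rho(h)-1$. For the second assertion, apply them to the two three-layer stacks with $h'=h$, and then replace $c$ by $c'$. ∎

### B.3 Soundness

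*Proof of theorem 1.* Let $\rho$ witness the rank. By proposition 1 and lemmas 1 and 2, $c_u\lhd_kc_v$ implies $W_u\lhd W_v$. It therefore suffices to prove the following for all $j$:

- (i) if $\mathrm{Sub}_{2^j-1}(u)\supseteq\mathrm{Sub}_{2^j-1}(v)$, then $c_u\lesssim_jc_v$;
- (ii) if $\mathrm{sig}_j(u)=\mathrm{sig}_j(v)$, then $c_u\cong_jc_v$.

Both hold for $j=0$, since checks of rank 0 succeed. For the induction steps, put $s=2^j-1$ and fix $h$ with $\rho(h)\le j+1$.

*Step for (i).* Assume $\mathrm{Sub}_{2s+1}(u)\supseteq\mathrm{Sub}_{2s+1}(v)$, and fix a layer $i$ of $v$. Choose $y\in\mathrm{Sub}_s(v_{<i})$ that needs the longest prefix of $u$ to cover it. Choose $z\in\mathrm{Sub}_s(v_{>i})$ that needs the longest suffix.

The word $u$ covers $y\,v_i\,z$. Let $i'$ be the index used for $v_i$. By the choice of $y$ and $z$,

$$u_{i'}\le v_i,\qquad \mathrm{Sub}_s(u_{<i'})\supseteq\mathrm{Sub}_s(v_{<i}),\qquad \mathrm{Sub}_s(u_{>i'})\supseteq\mathrm{Sub}_s(v_{>i}).$$

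By induction and lemma 3, if check $i'$ of $u$ succeeds on $h$, so does check $i$ of $v$. Since $i$ was arbitrary, $c_u\,h\lesssim c_v\,h$.

*Step for (ii).* Suppose the last message of $h$ travels outward. We first show that a layer $i$ that is not a left $j$-anchor cannot be the first to fail.

For every $y\in\mathrm{Sub}_s(u_{<i})$, the word $y\,u_i$ has length at most $2^j$ and is covered by $u_{\le i}$. Since $i$ is not an anchor, it is already covered by $u_{<i}$. Taking $y$ empty shows that some $i'<i$ has $u_{i'}\le u_i$.

Choose the largest such $i'$. Then $u_{<i'}$ covers every $y\in\mathrm{Sub}_s(u_{<i})$. Also, $u_{>i'}$ covers everything that $u_{>i}$ covers. By (i) and lemma 3, success of the earlier check $i'$ implies success of check $i$.

Thus $c_u\,h$ has the same outcome as the sequence of checks at the left $j$-anchors of $u$, and likewise for $v$. If $\mathrm{left}_j(u)=\mathrm{left}_j(v)$, then $\mathrm{first}(z,u)\mapsto\mathrm{first}(z,v)$ is an order-preserving bijection between these anchors. Corresponding anchors have the same letter and the same $j$-signatures on both sides. By induction and lemma 3, their checks have the same outcome.

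For an inward message, apply the same argument to the reversed words. ∎

### B.4 Completeness

*Proof of theorem 2.*

**The assignment is an interpretation.** If $a\le b$, then $\mathit{has}_a\lesssim\mathit{has}_b$ by transitivity of $\le$. Also $\mathit{stop}_a\lesssim\mathit{stop}_b$, since both always fail. Congruence gives the required relation between the checks.

**It has rank at most $k$.** Let $\rho_0=0$. Define $\rho_{k+1}$ to be

- $k+1$ at the positions of the two occurrences of $F_a$, and at all their prefixes;
- a shifted copy of $\rho_k$ within each of the two occurrences of $U^k_a$;
- 0 elsewhere.

Checks at the first kind of position either test $\mathsf{proc?}$ or depend only on $d,o,L,R$. The leaves of $d$ and $o$ have rank 0, and those of $L$ and $R$ have rank at most $k$. The second kind is handled by induction. Nothing is checked at the third kind.

**Scanning.** For a four-argument procedure $O$ and a Boolean $d$, define

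$$\mathrm{Scan}_d(W,O)=W\ (\lambda o\,R\,g.\ g\ \mathit{id}\ \mathsf{tt})\ O_d\ \mathit{id}\ (\lambda L\,x.\ \mathsf{ff});\ \mathsf{tt}.$$

Here $O_d$ passes its last four arguments to $O$ if its first argument is $d$, and otherwise returns $\mathsf{tt}$.

Take $W=W^{k+1}_u$. The observer reaches every layer unchanged. At layer $i$, the identity bound to $L$ has been wrapped by layers $1,\dots,i-1$, in that order. The identity bound to $R$ has been wrapped by layers $n,\dots,i+1$. The value $\mathsf{tt}$ then meets the layers going outward, and $\mathsf{ff}$ meets them going inward.

Hence the scan is equivalent to running the calls

$$O\ \ \mathit{has}_{u_i}\ \ \mathit{stop}_{u_i}\ \ W^k_{u_{<i}}\ \ W^k_{\mathrm{rev}\,u_{>i}}\tag{$\ddagger$}$$

and then returning $\mathsf{tt}$. The calls run for $i=1,\dots,n$ if $d=\mathsf{tt}$, and in the opposite order if $d=\mathsf{ff}$.

**Part 1.** For words of length at most $2^k-1$ we define a test $\mathrm{Find}_k$. On the empty word, $\mathrm{Find}_k(\varepsilon,W,\kappa)$ is $\kappa();\mathsf{tt}$. A nonempty word of length at most $2^{k+1}-1$ can be split as $y\,b\,z$ with $|y|,|z|\le2^k-1$. Put

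$$
\begin{aligned}
\mathrm{Find}_{k+1}(y\,b\,z,W,\kappa)=\mathrm{Scan}_{\mathsf{tt}}\big(W,\ &\lambda\mathit{has}\ \mathit{stop}\ L\ R.\\
&\mathit{has}\ b\ (\lambda\_.\ \mathrm{Find}_k(y,L,\lambda\_.\ \mathrm{Find}_k(\mathrm{rev}\,z,R,\kappa)))\big).
\end{aligned}
$$

By $(\ddagger)$ and induction, $\mathrm{Find}_k(w,W^k_u,\kappa)$ has the outcome of $\kappa()$ if $u$ covers $w$, and succeeds otherwise.

Suppose $v$ covers such a word $w$ and $u$ does not. With a divergent $\kappa$, the test succeeds on $W^k_u$ and fails on $W^k_v$. This proves part 1.

**Part 2.** Use induction on $k$, the case $k=0$ being trivial. Suppose $W^{k+1}_u\cong W^{k+1}_v$. For $z=y\,b$ of length at most $2^k$ and an expression $E$ that always fails, define the observer

$$\mathrm{At}(z,E)=\lambda\mathit{has}\ \mathit{stop}\ L\ R.\ \ \mathit{has}\ b\ (\lambda\_.\ \mathrm{Find}_k(y,L,\lambda\_.\,E)).$$

The expression $E$ may mention $\mathit{stop}$, $L$ and $R$. An outward scan with this observer succeeds if $u$ does not cover $z$. Otherwise it has the outcome of $E$ at layer $i=\mathrm{first}(z,u)$. We make three experiments.

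1. Take $E=\mathit{stop}()$. The outcome reveals whether $z$ is covered and, if it is, the letter $u_i$.
2. At each layer, run $\mathrm{At}(z,\mathsf{blame}\ \ell)$ and then $\mathrm{At}(z',\mathsf{blame}\ \ell')$, with $\ell\ne\ell'$. For covered $z$ and $z'$, the outcome is blame of $\ell$ exactly when $\mathrm{first}(z,u)\le\mathrm{first}(z',u)$.
3. For any context $K$, take $E=K[L];\mathsf{blame}\ \ell$ with $\ell$ fresh. For covered $z$, the outcome determines that of $K[W^k_{u_{<i}}]$. So $W^k_{u_{<i}}\cong W^k_{v_{<i'}}$, where $i'=\mathrm{first}(z,v)$. By induction these prefixes have the same $k$-signature. Using $R$ gives the same conclusion for the reversed suffixes.

Together these show that $\mathrm{left}_k(u)=\mathrm{left}_k(v)$.

By $(\ddagger)$, an inward scan of $u$ with $L$ and $R$ exchanged behaves as an outward scan of $\mathrm{rev}\,u$. The same experiments therefore show that $\mathrm{left}_k(\mathrm{rev}\,u)=\mathrm{left}_k(\mathrm{rev}\,v)$. ∎

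### B.5 Consequences

*Proof of theorem 3.*

**Part 1.** The index $\mathrm{first}(z,u)$ depends only on the classes of the letters of $z$. Let $B_j$ be the largest size of $\mathrm{keep}_j(u)$. Then $B_0=0$ and

$$B_{j+1}\le2\,(m+m^2+\dots+m^{2^j})(1+2B_j).$$

Hence $B_k=O(m^{1+2+\dots+2^{k-1}})=O(m^N)$.

We show by induction on $j$ that restricting $u$ to any set of indices $I\supseteq\mathrm{keep}_j(u)$ preserves $\mathrm{sig}_j$. For the step to $j+1$, let $z$ be a nonempty covered word of length at most $2^j$. Its greedy match uses the indices $\mathrm{first}(y,u)$ for the nonempty prefixes $y$ of $z$. These are all anchors, so the match survives.

Deletion creates no new or earlier match. The covered words, the anchors and their order are therefore unchanged. The induction hypothesis preserves the signatures on both sides of each anchor. Right anchors are symmetric.

**Part 2.** Let $q=\lfloor m/N\rfloor$, and choose disjoint sets $A_1,\dots,A_N$ of $q$ letters each. Take the complete $q$-ary tree of depth $N$, and label the children of each node of depth $j-1$ bijectively by $A_j$. Fix the order of siblings above the last level. Order each of the $q^{N-1}$ last groups of siblings arbitrarily. Let $u$ list the labels in preorder.

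For $z\in A_1\cdots A_{N-1}$, the greedy match of $z$ ends at the node with address $z$. The rest of $u$ begins with that node's children.

Cut $z$ into blocks of lengths $2^{k-1},2^{k-2},\dots,2$, which sum to $N-1$. The signature $\mathrm{sig}_k(u)$ determines $\mathrm{sig}_{k-1}$ of the rest of $u$ after the first block is matched. Repeating this, it determines $\mathrm{sig}_1$ of the rest after $z$. That gives the order of the children of $z$.

So there are at least $(q!)^{q^{N-1}}=2^{\Omega(m^N\log m)}$ signatures. By theorem 2 they belong to inequivalent stacks, which gives the lower bound on bits. There are at most $(m+1)^t$ words of length at most $t$, which gives the lower bound on length. Writing out the pruned word takes $O(m^N\log m)$ bits. ∎

*Proof of corollary 2.* We show by induction that $\mathrm{sig}_k(a^n)$ is constant for $n\ge2^k-1$. If $n\ge2^{k+1}-1$, the left $k$-anchors are $i=1,\dots,2^k$. The prefix at $i$ is $a^{i-1}$, and the suffix has length at least $2^k-1$. Their $k$-signatures therefore do not depend on $n$.

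Theorem 1 now gives the first claim. Part 1 of theorem 2 gives the second. ∎

*Proof of theorem 4.* Since $U^\infty_a$ unfolds to $\Phi_a(U^\infty_a)$, the description $(\ddagger)$ holds with $W^\infty$ at both levels. The proofs of parts 1 and 2 of theorem 2 use nothing else about the contracts. Their conclusions therefore hold for $W^\infty$ and every $k$.

For large $k$, either hypothesis implies that $u$ and $v$ cover each other. They thus have the same length, and $u_i\le v_i\le u_i$ for all $i$. If the order is equality, we are done.

Otherwise we have $W^\infty_u\cong W^\infty_v$, so the signatures agree. Since $\mathrm{first}(u_{\le i},u)=i=\mathrm{first}(u_{\le i},v)$, they record $u_i=v_i$ for every $i$. ∎

*Proof of theorem 5.* Order $A$ by equality, and let $M_k$ be $A^*$ modulo equality of $k$-signatures. This is a finite monoid. Every monoid generated by contracts $C_a$ of rank at most $k$ is a quotient of $M_k$, and the contracts $U^k_a$ generate $M_k$ itself.

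A *move* goes to the next or the previous occurrence of a specified letter. A *turtle program* is a finite sequence of moves, started just outside one end of a word. It succeeds if every move finds its letter.

First we show that $M_k$ is in DA. By induction on $k$, every index in $\mathrm{keep}_k(u)$ is reached by at most $2^k-1$ moves. Take words $x,y$ and $u=(xy)^r\,x\,(xy)^r$ with $r\ge2^k$.

Every letter of $u$ occurs in $xy$. So $s\le r$ moves from either end stay within the nearest $s$ copies of $xy$. No index of the middle $x$ is kept, and theorem 3 allows us to delete it. Choosing $r$ so that $(xy)^r$ is idempotent in $M_k$ gives the identity defining DA. That identity passes to quotients.

For the converse we use the theorem of Schwentick, Thérien and Vollmer [15]: *every language recognized by a monoid in DA is a finite Boolean combination of sets of words on which a given turtle program succeeds.*

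We claim that $\mathrm{sig}_k(u)$ determines whether a program of $s\le k$ moves succeeds. If the program ends at index $i$, the signature also determines $u_i$ and the $(k-s)$-signatures of $u_{<i}$ and $u_{>i}$.

Each move splits one side at the first or last occurrence of a letter. The signature of that side says whether the letter occurs, and gives the signatures of the two pieces one level lower. By corollary 1, we can join the traversed piece to the other side at that level. The claim follows by induction on $s$.

Now let $\theta:A^*\to M$ be a surjective homomorphism with $M$ in DA. For large $k$, each of its finitely many fibres is a union of $k$-signature classes. Hence $M$ is a quotient of $M_k$, which the recursion-free contracts $U^k_a$ generate. ∎
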